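\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}

\begin{document}

\title{ROIPCA and fROIPCA: Whole-stream optimality and sharp recovery thresholds in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online principal components analysis (PCA) estimates $m$ leading directions of a stream in $\mathbb{R}^d$ using $O(md)$ memory. Mitz and Shkolnisky introduced two tuning-free algorithms for this task, ROIPCA and fROIPCA, and proved that the learning rate of fROIPCA is optimal for one step from an exact state on data of rank $m$. We analyse both algorithms over the whole stream, on noisy data of growing dimension. In the spiked covariance model, after an initial batch of $n_0\gg d$ samples, both attain the error of batch PCA up to a factor $1+o(1)$. For Gaussian data no estimator does better. When the trailing eigenvalues are unequal, we compute the exact loss. Our main result removes the large initial batch. Started from a bounded number of samples, ROIPCA finds a spike of strength $\theta$ at the sharp threshold $d\log^2 d/(8\theta^2)$, then follows an explicit error curve, and matches batch PCA once $n\gg d\log^2 d$.
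\end{abstract}

\section{Introduction}

Principal components analysis (PCA) approximates centred data $x_1,\ldots,x_n\in\mathbb{R}^d$ by the span of the $m$ leading eigenvectors of their sample covariance matrix. A memory-restricted online algorithm sees each sample once and keeps only $O(md)$ numbers. The basic question about such an algorithm is how much accuracy it loses relative to batch PCA, particularly when nothing is known about the spectrum in advance.

Mitz and Shkolnisky~\cite{MS} proposed two online algorithms that need no tuning, building on~\cite{MSS}. ROIPCA replaces the $d-m$ eigenvalues that it does not store by their mean, and performs a rank-one update. fROIPCA is a faster, gradient-type version. The main theorem of~\cite{MS} (Proposition~3.2 there) states that the learning rate of fROIPCA minimizes the error of a single step, provided that the current eigenpairs are exact and the past data have rank $m$. A companion result (Proposition~3.3 there) verifies the usual summability conditions for this rate, assuming that the inner products of iterates and samples stay away from zero. Neither result bounds the error accumulated along the stream, and an asymptotic error analysis for data that are not low-rank is explicitly not provided in~\cite{MS}.

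Earlier work relevant to this question falls into three groups. The first concerns Oja's algorithm~\cite{Oja} with a learning rate tuned to the eigengap. Its error is known to be optimal up to constant or logarithmic factors; see~\cite{Jain,AL,HNW} and, most recently,~\cite{XL}.

The second group removes the tuning by averaging the iterates. Tripuraneni et al.~\cite{TFBJ} obtain the optimal limiting covariance in fixed dimension, assuming that the iterates stay near the solution. Pham, Rinaldo and Sarkar~\cite{PRS} prove a global, finite-sample bound for general covariance matrices. Their bound is optimal up to a constant factor. For the data considered below, its hypotheses require $n\ge d^{1+c}$ for some $c>0$.

The third group computes exact asymptotics as $d\to\infty$. Differential equations describing $O(d)$ steps from an informative start are derived in~\cite{WL,WEL,DD}. Ben Arous, Gheissari and Jagannath~\cite{BGJ} analyse the search phase that follows an uninformative start, and the successive recovery of several spikes is studied in~\cite{BGP}. Closest to our main result, Dey~\cite{Dey} finds a sharp threshold of order $d\log d$ for Oja's algorithm with one spike and a constant learning rate of order $1/d$. With such a rate the error does not tend to zero, and the algorithm fails if the rate is too large. From this group we take the idea of following the overlaps with the true components, first by a linear stochastic recursion and then by a differential equation. The additional difficulty here is that the learning rate is a random $m\times m$ matrix, which the algorithm generates itself and which is coupled to the overlaps.

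In this paper, we strengthen the one-step optimality of~\cite{MS} to optimality over the whole stream and against all estimators. Theorem~\ref{thm:warm} gives the exact asymptotic error of the unmodified ROIPCA and fROIPCA after a large initial batch. In the long run it equals the error of batch PCA precisely when the trailing spectrum is asymptotically flat. Theorem~\ref{thm:cold}, our main result, determines the recovery thresholds and the error curve of ROIPCA from an uninformative start, for every fixed $m$. We know of no earlier result in the literature showing that a tuning-free algorithm with $O(md)$ memory attains the batch error, with constant one, from a number of samples nearly linear in $d$.

Section~\ref{sec:updates} recalls the two algorithms, Section~\ref{sec:results} states our results, and Section~\ref{sec:impl} discusses computational cost. The proofs follow the summary in Section~\ref{sec:summary}.

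\section{Rank-one updates}\label{sec:updates}

Let $X_n$ be the $n\times d$ matrix whose rows are the first $n$ samples. Both algorithms store unit vectors $q_1,\ldots,q_m$, forming the columns of $Q$, and numbers $\lambda_1\ge\cdots\ge\lambda_m$. They start at $n=n_0$ from the leading eigenpairs of $X_{n_0}^TX_{n_0}$. We always use
\[
\mu=\frac{\tr (X_n^TX_n)-\sum_{i}\lambda_i}{d-m},
\]
which is called $\mu_{mean}$ in~\cite{MS} and is the choice made in the experiments there. Put $g_i=\lambda_i-\mu$ and $G=\diag(g_i)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm, and a prime marks an updated quantity. Given a new sample $x$, let
\[
a=Q^Tx,\qquad r=x-Qa,\qquad s=|x|^2-|a|^2 ,
\]
and let $\gamma_1\ge\cdots\ge\gamma_m\ge\delta$ be the roots, after clearing denominators, of the truncated secular equation
\begin{equation}\label{eq:secular}
\sum_{k=1}^m\frac{a_k^2}{\gamma-g_k}+\frac{s}{\gamma}=1 .
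\end{equation}
Both algorithms set $\lambda_i'=\mu+\gamma_i$. The roots sum to $\tr G+|x|^2$, so
\begin{equation}\label{eq:g}
g_i'=\gamma_i-\frac{\delta}{d-m}.
\end{equation}

In ROIPCA, $Q$ has orthonormal columns, the roots are the $m+1$ leading eigenvalues of $QGQ^T+xx^T$, and $q_i'$ is the eigenvector for $\gamma_i$. In fROIPCA, $q_i'$ is the normalization of
\begin{equation}\label{eq:grad}
q_i+\eta_ia_ir,\qquad\text{with}\quad \eta_i=\frac{\gamma_i-g_i}{a_i^2\gamma_i},
\end{equation}
and $q_i'=q_i$ if $a_i=0$. This update does not preserve orthogonality. For $m=1$ and $a\ne0$ the two updates agree.

\section{Online PCA over the whole stream}\label{sec:results}

\subsection{An exact learning rate}

We first observe that ROIPCA is also a gradient method of the form~\eqref{eq:grad}. Its update depends on $(Q,G)$ only through $QGQ^T$, so we may allow $G$ to be any symmetric matrix.

\begin{proposition}[Exact learning rate]\label{prop:exact}
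Let $Q^TQ=I$, $G\succ0$, $r\ne0$ and $\delta<\lambda_{\min}(G)$. The last condition holds whenever $s<\lambda_{\min}(G)$. Set
\[
b=\frac{\delta}{s}(G-\delta I)^{-1}a,\qquad \beta=\frac{s}{1+\sqrt{1+s|b|^2}},\qquad S=I+\beta bb^T .
\]
Then one step of ROIPCA is given by
\begin{equation}\label{eq:exact}
Q'=(Q+rb^T)S^{-1},\qquad G'=G+aa^T+\beta(ab^T+ba^T)+\beta^2(a^Tb)\,bb^T-\frac{\delta}{d-m}I .
\end{equation}
In particular, for diagonal $G$, the vectors $q_i+\eta_ia_ir$ with
\begin{equation}\label{eq:rate}
\eta_i=\frac{\delta}{s(g_i-\delta)}
\end{equation}
span exactly the leading $m$-dimensional eigenspace of $QGQ^T+xx^T$.
\end{proposition}

Appendix~\ref{app:exact} contains the proof. We call~\eqref{eq:rate} the learning rate of ROIPCA. The fact that a truncated incremental SVD step is a rank-one change of the subspace is known~\cite{CGV,BW}; what we need is the explicit form~\eqref{eq:exact}.

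\subsection{The data and the benchmark}

The samples are independent copies of $x=\Sigma^{1/2}z$. The coordinates of $z$ are independent and have a common sub-Gaussian law with mean $0$ and variance $1$. Let $(\ell_j,u_j)$ be the eigenpairs of $\Sigma$ in decreasing order, and put
\[
\sigma^2=\frac1{d-m}\sum_{j>m}\ell_j,\qquad \theta_i=\frac{\ell_i}{\sigma^2}-1\quad(i\le m),\qquad U=[u_1\cdots u_m].
\]
We let $d\to\infty$, keeping fixed $m$, the law of the coordinates, and the numbers $\ell_1>\cdots>\ell_m>\sigma^2>0$. We assume that
\begin{equation}\label{eq:gap}
\limsup_{d\to\infty}\ell_{m+1}<\frac{\ell_m+\sigma^2}{2}.
\end{equation}
The \emph{spiked model} is the case where $\ell_j=\sigma^2$ for all $j>m$. It always satisfies~\eqref{eq:gap}.

We consider times $n\le d^\kappa$ for an arbitrary fixed $\kappa>1$. ``With high probability'' means with probability tending to one, and $o(1)$ terms are uniform over the stated range of $n$. The error of an estimated $m$-dimensional subspace with orthogonal projector $\widehat P_n$ is measured by
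\[
e_i(n)=|(I-\widehat P_n)u_i|^2,\qquad\text{so that}\qquad \|\widehat P_n-UU^T\|_F^2=2\sum_{i\le m}e_i(n).
\]
Our benchmark is
\[
e_i^*(n)=\frac1n\sum_{j>m}\frac{\ell_i\ell_j}{(\ell_i-\ell_j)^2},
\]
which in the spiked model equals $(1+\theta_i)(d-m)/(\theta_i^2n)$.

\begin{proposition}[The benchmark]\label{prop:bench}
Let $n=n(d)\le d^\kappa$ satisfy $n/d\to\infty$, and let $i\le m$.
\begin{enumerate}
\item[(a)] With high probability, batch PCA has $e_i(n)=(1+o(1))e_i^*(n)$.
\item[(b)] In the Gaussian spiked model with uniformly random $U$, for every $\varepsilon>0$ and every estimator, $e_i(n)\ge(1-\varepsilon)e_i^*(n)$ with high probability. The estimator may use all the data and know the eigenvalues.
\end{enumerate}
\end{proposition}

Part~(a) is the familiar first-order error of PCA~\cite{And,BJNP}, and part~(b) is a standard volume argument. Since we need the exact constant, we prove both in Appendix~\ref{app:bench}.

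\subsection{Asymptotic behaviour after a large initial batch}

\begin{theorem}[Whole-stream optimality]\label{thm:warm}
Run ROIPCA or fROIPCA with $n_0/d\to\infty$. With high probability, for all $i\le m$ and $n_0\le n\le d^\kappa$,
\[
\langle q_i,u_i\rangle^2=1-o(1),\qquad \eta_i=\frac{1+o(1)}{(\ell_i-\sigma^2)\,n},
\]
and the following hold.
\begin{enumerate}
\item[(a)] In the spiked model, $e_i(n)=(1+o(1))e_i^*(n)$ for all these $n$.
\item[(b)] For any spectrum satisfying~\eqref{eq:gap}, as $n/n_0\to\infty$,
\begin{equation}\label{eq:general}
e_i(n)=\frac{1+o(1)}{n}\sum_{j>m}\frac{\ell_i\ell_j}{(\ell_i-\ell_j)^2-(\ell_j-\sigma^2)^2}.
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:warm}. By Proposition~\ref{prop:bench}(b), in the Gaussian spiked model no other learning rate, and no other estimator, improves on fROIPCA by a constant factor.

Formula~\eqref{eq:general} has the form of the classical variance of stochastic approximation with steps of order $1/n$~\cite{Fab}. It shows where optimality ends. The relative excess over $e_i^*(n)$ is of order $d^{-1}\sum_{j>m}\ell_j(\ell_j-\sigma^2)^2$. Since $\sum_{j>m}(\ell_j-\sigma^2)^2=\sum_{j>m}\ell_j(\ell_j-\sigma^2)$, the Cauchy--Schwarz inequality shows that this excess tends to zero if and only if the variance of the trailing eigenvalues does.

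\subsection{Asymptotic behaviour after a bounded initial batch}

A batch of $n_0\gg d$ samples does not fit in $O(md)$ memory. We therefore turn to a fixed $n_0$, for which the initial components are nearly orthogonal to the true ones.

\begin{theorem}[Sharp thresholds and exact error]\label{thm:cold}
Consider the spiked model. Assume that $\E z_1^4=3$, as for Gaussian data, or that $\max_{i\le m}\|u_i\|_\infty\to0$. Run ROIPCA with any fixed $n_0\ge m$, and put
\[
N_i=\frac{d\log^2d}{8\theta_i^2}.
\]
For every $\varepsilon>0$ there is $c>0$ such that, with high probability, the following hold for all $i\le m$.
\begin{enumerate}
\item[(a)] For $n_0\le n\le(1-\varepsilon)N_i$, we have $e_i(n)\ge1-d^{-c}$. If also $n\ge d^{1/4}$, then
\[
\eta_i=\frac{1+o(1)}{\sigma^2\sqrt{2dn}} .
\]
\item[(b)] For $(1+\varepsilon)N_i\le n\le d^\kappa$, we have $\langle q_i,u_i\rangle^2=1-o(1)$ and
\begin{equation}\label{eq:curve}
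e_i(n)=(1+o(1))\,\frac{d\,\big[(1+\theta_i)(n-N_i)+2N_i\big]}{\theta_i^2\,(n-N_i)^2},\qquad \eta_i=\frac{1+o(1)}{\sigma^2\theta_i\,(n-N_i)} .
\end{equation}
\end{enumerate}
In particular, $e_i(n)=(1+o(1))e_i^*(n)$ as $n/(d\log^2d)\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:cold}. Thus ROIPCA searches for each component with a rate of order $(dn)^{-1/2}$. On finding the component, it changes to the rate that is optimal for that component, without being given $\sigma$ or $\theta_i$.

\section{Implementation details}\label{sec:impl}

The implementation of ROIPCA in~\cite{MS} takes $O(m^2d)$ operations per sample. In~\eqref{eq:exact}, $\delta$ and $b$ come from an eigenvalue problem of order $m+1$, and $S^{-1}=I-\beta bb^T/(1+\beta|b|^2)$. A step therefore takes $O(md+m^3)$ operations and $O(md)$ memory, as for the incremental SVD of~\cite{CGV}. The matrix $G$ is diagonalized only when individual components are requested. A step that violates the hypotheses of Proposition~\ref{prop:exact} is carried out as in~\cite{MS}. In the setting of Theorem~\ref{thm:cold}, the proof shows that with high probability no such step occurs after the first $\lceil d^{1/8}\rceil$ samples. The guarantee of that theorem is thus available at the asymptotic cost of fROIPCA.

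\section{Summary}\label{sec:summary}

We determined the high-dimensional error of ROIPCA and fROIPCA along the stream. In the spiked model, both match batch PCA with constant one after a large initial batch, and ROIPCA does so from a bounded initial batch once $n\gg d\log^2d$. Its threshold exceeds that of Oja's algorithm with a tuned constant rate~\cite{Dey} by a factor of order $\log d$. Our results are asymptotic, with fixed $m$ and distinct leading eigenvalues. They do not cover fROIPCA with $m\ge2$ and a bounded initial batch.

\appendix

\section{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

In the orthonormal basis $[Q\ \ r/\sqrt s]$ of its range, $QGQ^T+xx^T$ has the matrix
\begin{equation}\label{eq:J}
J=\begin{pmatrix}G+aa^T&\sqrt s\,a\\ \sqrt s\,a^T&s\end{pmatrix}.
\end{equation}
Its smallest eigenvalue is $\delta$, so $\delta\le s$. Let $F=G+aa^T-\delta I\succ0$, and define $b=F^{-1}a$. As $J-\delta I$ is singular, the Schur complement of $F$ vanishes. Hence
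\begin{equation}\label{eq:Fb}
Fb=a,\qquad \delta=s(1-a^Tb).
\end{equation}
This gives $(G-\delta I)b=(1-a^Tb)a=(\delta/s)a$, so $b$ is the vector in the statement. It also shows that, on the span of $Q$ and $r$,
\[
QGQ^T+xx^T-\delta I=(Q+rb^T)F(Q+rb^T)^T .
\]
Thus $Q+rb^T$ spans the leading eigenspace. Its Gram matrix is $I+sbb^T=S^2$, so $Q'$ has orthonormal columns. By~\eqref{eq:g},
\begin{equation}\label{eq:SFS}
G'=SFS+\Big(\delta-\frac{\delta}{d-m}\Big)I .
\end{equation}
Expanding $SFS$ and using $Fb=a$ gives~\eqref{eq:exact}. \qed

\section{Notation and basic estimates}\label{app:basic}

The algorithms commute with rescaling the data, so we take $\sigma=1$. Let $L=\log d$. The symbol $\Ot$ hides a factor $L^{O(1)}$, $c$ denotes small positive constants, and $\Delta$ denotes the increment in one step. ROIPCA is run in the form~\eqref{eq:exact}, and $q_i$ now denotes the $i$th column of $Q$. Put $\Theta=\diag(\theta_i)$ and
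\begin{gather*}
M=U^TQ,\qquad H=G-dI,\qquad K=H^{-1},\qquad h=\lambda_{\min}(H),\qquad C=Q^T\Sigma Q,\\
E=Q^TQ-I,\qquad T=Q^T(I-UU^T)Q,\qquad \zeta=U^Tx,\qquad \chi=d-|x|^2 .
\end{gather*}
The \emph{drift} of a quantity is its conditional expectation given the past. The drifts of $aa^T$ and $\zeta a^T$ are $C$ and $(I+\Theta)M$.

\paragraph{The error.} If $n/d\to\infty$, $M=I+o(1)$ and $E,T=O(d/n)$, then
\begin{equation}\label{eq:eT}
e_i=T_{ii}+o(d/n).
\end{equation}
Indeed, replacing $Q$ by $Q(I+E)^{-1/2}$ reduces this to the case $E=0$. Then $e_i=(I-MM^T)_{ii}$ and $I-MM^T=WTW^T$, where $W=I+o(1)$ is the orthogonal polar factor of $M$.

\paragraph{Concentration.} Call a step \emph{good} if $|a|,|\zeta|\le L$ and $|\chi|\le L\sqrt d$. We have $\tr\Sigma=d+O(1)$. By sub-Gaussian tail bounds and the Hanson--Wright inequality~\cite[Theorem 6.2.1]{Ver}, a step fails to be good with probability at most $e^{-cL^2}$. We may therefore assume that all steps up to $d^\kappa$ are good.

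Suppose that martingale differences $D_n$ of bounded dimension have $p$-norms at most $p^{O(1)}\Ot(\epsilon_n)$ for all $p\ge2$, with $\epsilon_n$ deterministic. We then say that they have \emph{size} $\epsilon_n$. Burkholder's inequality $\|\sum D_n\|_p\le O(p)(\sum\|D_n\|_p^2)^{1/2}$ and Markov's inequality, with $p=L^2$, give
\begin{equation}\label{eq:mart}
\sum D_n=\Ot\Big(\big(\textstyle\sum\epsilon_n^2\big)^{1/2}\Big)
\end{equation}
with probability at least $1-e^{-L^2}$. Hence~\eqref{eq:mart} holds for polynomially many sums simultaneously.

We use this in the same way throughout. We stop the process when one of a list of bounds first fails. Before that time, the increment in a good step is a polynomial in $x$ plus a remainder with an explicit bound. The polynomial is a sum of products of boundedly many linear forms and possibly $\chi$, where $\|\chi\|_p=O(p\sqrt d)$. We split it into its drift and a martingale difference, and apply~\eqref{eq:mart}. Remainders bounded by a multiple of $|a|^2$ are summed by splitting $|a|^2$ in the same way; its drift is $O(1)$. The resulting estimates hold up to and including the stopping time. They improve on the listed bounds, so with high probability the process is not stopped.

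\paragraph{One step of ROIPCA.} Suppose that $h\ge d^{0.55}$ and the step is good. Then $0<s<\lambda_{\min}(G)$, so Proposition~\ref{prop:exact} applies. Put $\xi=d-\delta$ and $\nu=\delta/(d-m)$. Since $\xi\ge d-s\ge-L\sqrt d$, we have $F=H+aa^T+\xi I\succeq(h/2)I$, and so $|b|\le2|a|/h$. By~\eqref{eq:Fb}, $\xi=\chi+|a|^2+s\,a^Tb$ and $b=K(a-(a^Tb)a-\xi b)$. Therefore
\begin{equation}\label{eq:b}
\xi=\chi+\Ot(1+d/h)=\Ot(\sqrt d),\qquad \nu=1+\Ot(d^{-1/2}),\qquad b=Ka+\Ot(\sqrt d/h^2).
\end{equation}
Also $\beta=d/2+\Ot(\sqrt d+d^2/h^2)$. Substituting in~\eqref{eq:exact}, and using $\sqrt d/h\le d^{-1/2}+d^{3/2}/h^2$, we get
\begin{align}
S-I&=\tfrac d2Kaa^TK+\Ot(\sqrt d/h^2+d^{3/2}/h^3),\label{eq:S}\\
\Delta H&=aa^T-I+\tfrac d2(aa^TK+Kaa^T)+\Ot(d^{-1/2}+d^{3/2}/h^2),\label{eq:H}\\
M'&=\big(M+(\zeta-Ma)b^T\big)S^{-1}.\label{eq:M}
\end{align}

\section{Proof of Proposition~\ref{prop:bench}}\label{app:bench}

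(a) With high probability $\|X_n^TX_n/n-\Sigma\|=O(\sqrt{d/n})$~\cite[Theorem 4.6.1]{Ver}. By first-order perturbation theory, the sample eigenvectors, with suitable signs, satisfy $M=I+o(1)$ and
\[
(I-UU^T)q_i=\frac1n\sum_{k\le n}y_k+O(d/n),\qquad y_k=\sum_{j>m}\frac{\langle u_i,x_k\rangle\langle u_j,x_k\rangle}{\ell_i-\ell_j}\,u_j .
\]
The $y_k$ are independent and centred, with $\|\E y_ky_k^T\|=O(1)$ and $\E|y_k|^4=O(d^2)$. By the Hanson--Wright inequality, $\E|y_k|^2=ne_i^*(n)+O(\sqrt d)$. The variance of $|\sum y_k|^2$ is $O(nd^2+n^2d)=o(n^2d^2)$. Hence $T_{ii}=(1+o(1))e_i^*(n)$ with high probability, and~\eqref{eq:eT} applies.

(b) Condition on $u_j$ for $j\le m$, $j\ne i$. Then $u_i$ is uniform on the unit sphere of their orthogonal complement $\mathcal H$, of dimension $d'=d-m+1$. Let $A$ be the compression of $X_n^TX_n$ to $\mathcal H$, let $v$ be its top eigenvector, and write $e^*=e_i^*(n)$. With respect to the uniform probability measure, the posterior density of $u_i$ is
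\[
f(w)\propto\exp\Big(\frac{\theta_i\,w^TAw}{2(1+\theta_i)}\Big).
\]
Apply part~(a) and its proof to the one-spike model in $\mathcal H$. With high probability, $1-\langle u_i,v\rangle^2=(1+o(1))e^*$, and for all unit $w\in\mathcal H$,
\[
\log\frac{f(v)}{f(w)}=(1+o(1))\,\frac{n\theta_i^2}{2(1+\theta_i)}\big(1-\langle w,v\rangle^2\big)=(1+o(1))\,\frac{d}{2e^*}\big(1-\langle w,v\rangle^2\big).
\]
For a projector $\Pi$ of rank $k\le m$ in $\mathcal H$ and a uniform $w$, the variable $1-|\Pi w|^2$ has the $\mathrm{Beta}((d'-k)/2,k/2)$ law. So for $y$ of the order of $e^*$, it is at most $y$ with probability $y^{d/2}e^{O(L)}$. On the set $\{1-\langle w,v\rangle^2\le e^*\}$ we have $f(w)\ge e^{-o(d)}f(u_i)$. Since $f$ integrates to one, with high probability
\begin{equation}\label{eq:post}
f(u_i)\le e^{o(d)}(e^*)^{-d/2}.
\end{equation}
The compression of $\widehat P_n$ to $\mathcal H$ is dominated by a projector of rank $m$. Hence the set of $w$ with $1-|\widehat P_nw|^2\le(1-\varepsilon)e^*$ has measure at most $((1-\varepsilon)e^*)^{d/2}e^{O(L)}$. The posterior probability that $u_i$ lies in this set and satisfies~\eqref{eq:post} is at most $(1-\varepsilon)^{d/2}e^{o(d)}$, which tends to zero. \qed

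\section{Proof of Theorem~\ref{thm:warm}}\label{app:warm}

The following lemma allows time shifts $k_i$, which will be needed for Theorem~\ref{thm:cold}.

\begin{lemma}\label{lem:track}
Let $n_c/d\to\infty$ and $0\le k_i\le n_c/2$, with $k_i=0$ in the case of fROIPCA. Put $\bar H_n=\diag(\theta_i(n-k_i))$. Suppose that with high probability, at time $n=n_c$, we have $E=0$ and
\begin{equation}\label{eq:near}
M=I+o(1),\qquad H=\bar H_n+o(n),\qquad T=O(d/n).
\end{equation}
Then with high probability~\eqref{eq:near} holds for all $n_c\le n\le d^\kappa$, and
\begin{equation}\label{eq:track}
e_i(n)=\sum_{j>m}\left[\omega^{\rho_j}\langle u_j,q_i(n_c)\rangle^2+\frac{\ell_i\ell_j\,(1-\omega^{\rho_j-1})}{\theta_i^2(\rho_j-1)(n-k_i)}\right]+o(d/n),
\end{equation}
where $\omega=(n_c-k_i)/(n-k_i)$ and $\rho_j=2(\ell_i-\ell_j)/\theta_i$.
\end{lemma}

\begin{proof}
By~\eqref{eq:gap}, $\rho_j\ge1+c$. Stop when one of the bounds
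\[
\|M-I\|\le c,\qquad \|H-\bar H_n\|\le cn,\qquad \|E\|\le d/n,\qquad \|T\|\le c_1d/n
\]
fails, where $c_1$ is a large constant. We claim that until then both algorithms satisfy
\begin{equation}\label{eq:common}
Q'=(Q+rb^T)D,\qquad b=Ka+\Ot(\sqrt d/n^2),\qquad D=I+O(|a|^2d/n^2),
\end{equation}
and
\begin{equation}\label{eq:Hlate}
\Delta H=aa^T-I+O(|a|^2d/n)+\Ot(d^{-1/2}),
\end{equation}
where for fROIPCA only the diagonal of $aa^T$ is kept. For ROIPCA, this follows from~\eqref{eq:b} and~\eqref{eq:H}, with $D=S^{-1}$.

For fROIPCA, the $g_i$ and their differences are of order $n$, while $s=d+\Ot(\sqrt d)$. For $\gamma=g_i+\Ot(1)$, equation~\eqref{eq:secular} reads
\[
\frac{a_i^2}{\gamma-g_i}=1-\frac s\gamma+\Ot(1/n).
\]
So there is a root $g_i+a_i^2(1+O(d/n))$ for each $i$. By the sum of the roots, the remaining one is $\delta=d+\Ot(\sqrt d)$. This proves~\eqref{eq:Hlate}. Multiplying the last display by $\gamma=\gamma_i$ gives
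\begin{equation}\label{eq:etaf}
1/\eta_i=H_{ii}+\Ot(\sqrt d),
\end{equation}
and we take $b_i=\eta_ia_i$. Since $Q^Tr=-Ea$, the Gram matrix of $Q+rb^T$ is
\begin{equation}\label{eq:gram}
I+E-Eab^T-ba^TE+|r|^2bb^T,\qquad |r|^2=d+\Ot(\sqrt d).
\end{equation}
As $E$ has zero diagonal, the diagonal normalizing matrix $D$ satisfies~\eqref{eq:common}.

\emph{The matrices $M$ and $H$.} By~\eqref{eq:common},
\[
\Delta M=(\zeta-Ma)a^TK+O(|a|^2d/n^2)+\Ot(\sqrt d/n^2).
\]
The first term has drift $((I+\Theta)M-MC)K$. Now $C=M^T(I+\Theta)M+O(d/n)$, and $M^TM=I+E-T$ implies $MM^T=I+O(d/n)$. So this drift is $O(d/n^2)$. The martingale differences have size $1/n$. Summing, $M$ changes by $O(d/n_c)+\Ot(n_c^{-1/2})=o(1)$. Hence $C=I+\Theta+o(1)$, and summing~\eqref{eq:Hlate} gives $H=\bar H_n+o(n)$.

\emph{The matrix $E$.} It vanishes for ROIPCA. For fROIPCA and $i\ne j$, \eqref{eq:gram} gives
\[
\Delta E_{ij}=(dKaa^TK-Eaa^TK-Kaa^TE)_{ij}+O(|a|^2d^2/n^3)+\Ot(\sqrt d/n^2).
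\]
The first term has drift $-(\ell_i/\theta_i+\ell_j/\theta_j)E_{ij}/n+o(d/n^2)$, and $\ell_i/\theta_i>1$. So in each step $n^2E_{ij}$ is multiplied by a deterministic factor in $(0,1)$, and then receives a term $o(d)(1+|a|^2)$ and a martingale difference of size $d$. It follows that $E=o(d/n)$.

\emph{The matrix $T$.} Fix $i$ and a final time $n_*$. For $n\le n_*$ let
\[
\Phi_n=\sum_{j>m}\Big(\frac{n-k_i}{n_*-k_i}\Big)^{\rho_j}u_ju_j^T,\qquad\text{so that}\quad\|\Phi_n\|\le(n/n_*)^{1+c}.
\]
Write $\Phi=\Phi_{n+1}$. For all $i,n,n_*$ we may add to the definition of a good step the conditions $|q_i^T\Phi x|\le L\|\Phi\|$ and $|x^T\Phi x-\tr(\Phi\Sigma)|\le L\sqrt d\,\|\Phi\|$. Then~\eqref{eq:common} and $T=O(d/n)$ give
\[
q_i'^T\Phi q_i'-q_i^T\Phi q_i=2(Ka)_i\,q_i^T\Phi(x-Qa)+(Ka)_i^2\tr(\Phi\Sigma)+\|\Phi\|\Big[O\Big(\frac{|a|^2d^2}{n^3}\Big)+\Ot\Big(\frac{\sqrt d}{n^2}\Big)\Big].
\]
The first two terms have drift
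\[
\frac{2\,q_i^T\Phi(\Sigma-\ell_iI)q_i}{\theta_i(n-k_i)}+\frac{\ell_i\tr(\Phi\Sigma)}{\theta_i^2(n-k_i)^2}+\|\Phi\|\,o(d/n^2).
\]
The first summand cancels $q_i^T(\Phi_{n+1}-\Phi_n)q_i$, up to $\|\Phi\|O(d/n^3)$. Since $|\Phi q_i|=O(\|\Phi\|\sqrt{d/n})$, the martingale differences have size $\|\Phi\|\sqrt d\,n^{-3/2}$. Sum over $n_c\le n<n_*$. The martingale contributes $\Ot(\sqrt d/n_*)$, and the error terms contribute $o(d/n_*)$. Comparing the sum of the second summand with an integral, we find that $T_{ii}(n_*)$ equals the right-hand side of~\eqref{eq:track} at $n=n_*$.

That expression is $O(d/n_*)$, with a constant independent of $c_1$. Since $\|T\|\le\tr T$, the process is not stopped if $c_1$ is large enough. Now~\eqref{eq:eT} gives~\eqref{eq:track}.
\end{proof}

By the proof of Proposition~\ref{prop:bench}(a), the initial state has $M=I+o(1)$, $\lambda_i=n_0(\ell_i+o(1))$, $\mu=n_0(1+o(1))$ and $T_{ii}=(1+o(1))e_i^*(n_0)$. So the lemma applies with $n_c=n_0$ and $k_i=0$. In the spiked model $\rho_j=2$, and~\eqref{eq:track} gives part~(a). In general,
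\[
\theta_i^2(\rho_j-1)=(\ell_i-\ell_j)^2-(\ell_j-1)^2,
\]
and letting $\omega\to0$ gives part~(b). By~\eqref{eq:near}, the eigenvectors of $H$ tend to the coordinate vectors, so the $i$th estimated component is $\pm u_i+o(1)$. The learning rates follow from~\eqref{eq:etaf} for fROIPCA, and from~\eqref{eq:rate} and~\eqref{eq:b} for ROIPCA. \qed

\section{Proof of Theorem~\ref{thm:cold}}\label{app:cold}

In the spiked model, $C=I+\Gamma$ with $\Gamma=M^T\Theta M$. We use the time $t=n/d$, ignore rounding, and set
\[
t_j=\frac{L^2}{8\theta_j^2},\qquad \tau_0=\frac{t_1}{16},\qquad \tau_k=\frac{t_k+t_{k+1}}2\quad(1\le k<m),\qquad \tau_m=2t_m .
\]
Thus $\tau_0<t_1<\tau_1<\cdots<t_m<\tau_m$, and $e^{\theta_j\sqrt{2t_j}}=\sqrt d$. A quantity is \emph{negligible}, written $\mathrm{negl}$, if it is $O(d^{-c})$ for some fixed $c>0$. We write $M_j$ for the $j$th row of $M$, and likewise for the matrices $Y$ and $V$ below. Steps 1 and 2 cover $t\le\tau_0$, Step 3 covers $[\tau_0,\tau_m]$, and Lemma~\ref{lem:track} covers the rest.

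\subsection*{Step 1: The first samples}

Let $n_a=d^{1/8}$ and $n_b=d^{1/4}$. With high probability, for all $n\le n_b$, we have $\|X_nU\|\le L\sqrt n$ and all $n$ singular values of $X_n$ are $\sqrt d+O(L\sqrt n)$. For the second claim, apply~\cite[Theorem 4.6.1]{Ver} to the transpose of $X_n\Sigma^{-1/2}$, and note that $X_n\Sigma^{-1/2}-X_n=O(\|X_nU\|)$.

Hence initially $\lambda_{\min}(G)\ge d-O(L\sqrt d)$. By~\eqref{eq:g}, this eigenvalue decreases by at most $2$ per step. By induction, $0\preceq QGQ^T\preceq X_n^TX_n$, so the columns of $Q$ lie in the row space of $X_n$. Therefore
\begin{equation}\label{eq:early}
\|M\|=O(L\sqrt{n/d}),\qquad H\preceq O(L\sqrt{dn})\,I\qquad(n\le n_b).
\end{equation}

We now bound $H$ from below at time $n_a$. Let $w=\sqrt{d/n_a}/L^2$. We claim that for $n<n_a$,
\begin{equation}\label{eq:compare}
\gamma_i\ge\lambda_i(G+waa^T)\qquad(i\le m),
\end{equation}
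where $\lambda_i(\cdot)$ is the $i$th largest eigenvalue. Let $\gamma\le\gamma_1+1$ with $\gamma\ne s$, and let $J$ be as in~\eqref{eq:J}. The Schur complement of the last entry of $J-\gamma I$ is
\[
G-\gamma I+\frac{\gamma}{\gamma-s}\,aa^T .
\]
If $\gamma>s$, it dominates $G+waa^T-\gamma I$, because $\gamma_1\le\|X_{n+1}\|^2$ gives $\gamma-s=O(L\sqrt{dn_a})$. If $\gamma<s$, it differs from that matrix by rank at most one, and the last entry of $J-\gamma I$ is positive. In both cases, $J$ has at least as many eigenvalues in $[\gamma,\infty)$ as $G+waa^T$. Letting $\gamma\downarrow\gamma_i$ proves~\eqref{eq:compare}.

Let $\Psi=\tr e^{-G/w}$. By~\eqref{eq:g}, \eqref{eq:compare} and the Golden--Thompson inequality,
\[
\Psi'\le e^{2/w}\tr\big(e^{-G/w}e^{-aa^T}\big),\qquad\text{and}\qquad e^{-aa^T}\preceq I-\frac{aa^T}{1+|a|^2}.
\]
Since $C\succeq I$ and $a$ has bounded fourth moments, the Cauchy--Schwarz inequality shows that the drift of $aa^T/(1+|a|^2)$ is at least $cI$. So the expectation of $\Psi$, restricted to the event that the above bounds have held so far, decreases by a constant factor in each step. By Markov's inequality, with high probability,
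\begin{equation}\label{eq:ha}
h\ge cwn_a-O(L\sqrt d)\ge \tfrac c2\sqrt{dn_a}/L^2\qquad\text{at } n=n_a .
\end{equation}

\subsection*{Step 2: The linear phase}

Let $Y=MH$, and define $V$ by
\[
V_j=Y_j/\pi_{j,n},\qquad \pi_{j,n}=(dn)^{1/4}\exp\big(\theta_j\sqrt{2n/d}\big).
\]
For $n_a\le n\le\tau_0d$, stop when one of the bounds
\[
h\ge\sqrt{dn}/L^3,\qquad \|H\|\le L^2\sqrt{dn},\qquad \|M\|\le d^{-1/4},\qquad \|V\|\le L\ \ (\text{for } n\ge n_b)
\]
fails. Until then $h\ge d^{0.55}$, so~\eqref{eq:b}--\eqref{eq:M} apply. Note that $n=\Ot(d)$, so both $d/h^2$ and $1/h$ are $\Ot(1/n)$.

Insert~\eqref{eq:H} in $\Delta(H^2)=H\,\Delta H+\Delta H\,H+(\Delta H)^2$. The polynomial part of the first two terms has drift
\[
2dI+H\Gamma+\Gamma H+\tfrac d2(H\Gamma K+2\Gamma+K\Gamma H)=2dI+\Ot(\sqrt d),
\]
and martingale differences of size $d$. Everything else is $\Ot(d/\sqrt n)$. Hence
\[
H^2=H(n_a)^2+2d(n-n_a)I+\Ot(d\sqrt n).
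\]
By~\eqref{eq:early} and~\eqref{eq:ha}, this improves on the two listed bounds for $H$, and gives
\begin{equation}\label{eq:scalar}
H=\sqrt{2dn}\,\big(I+\Ot(d^{-1/8})\big)\qquad(n\ge n_b).
\end{equation}

Next, \eqref{eq:SFS} reads $H'=SFS-(\xi+\nu)I$, and $Fb=a$ gives $(Q+rb^T)F=QH+xa^T+\xi Q$. We obtain the exact identity
\[
Y'=(Y+\zeta a^T)S+\xi(MS-M')-\nu M' .
\]
By~\eqref{eq:b} and~\eqref{eq:M}, $\xi b=\chi Ka+\Ot(1/n)$ and $M_j'=M_j+(\zeta-Ma)_jb^T+\Ot((|M_j|+1/h)/n)$. Using~\eqref{eq:S} and $|M_j|\le|Y_j|/h$, we get
\begin{equation}\label{eq:Y}
\Delta Y_j=\zeta_ja^T-M_j+\tfrac d2Y_jKaa^TK-\chi(\zeta-Ma)_j\,a^TK+\Ot\big(1/n+|Y_j|n^{-3/2}\big).
\end{equation}
For unit vectors $v,v'$, we have $\E[(|z|^2-d)\langle v,z\rangle\langle v',z\rangle]=(\E z_1^4-1)\langle v,v'\rangle$. Also $|x|^2=|z|^2+\sum_i\theta_i\langle u_i,z\rangle^2$. So the term containing $\chi$ has drift $O(1/h)$, and its martingale differences have size $n^{-1/2}$. By~\eqref{eq:scalar}, for $n\ge n_b$ the first three terms of~\eqref{eq:Y} have drift
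\[
Y_j\big(\theta_jK+\tfrac d2KCK\big)=\Big(\frac{\theta_j}{\sqrt{2dn}}+\frac1{4n}\Big)Y_j+\Ot\Big(\frac{d^{-1/8}|Y_j|}{n}\Big).
\]
The scalar factor on the right is $\pi_{j,n+1}/\pi_{j,n}-1+\Ot(n^{-2})$. Moreover $\pi_{j,n}\ge d^{5/16}$ for $n\ge n_b$, while $Y(n_b)=\Ot(d^{1/4})$ by~\eqref{eq:early}. Dividing by $\pi_{j,n+1}$ and summing gives
\begin{equation}\label{eq:V}
V_j(n)=\sum_{k=n_b}^{n-1}\frac{\big(\zeta_ja^T-(1+\theta_j)M_j\big)_{\text{step }k}}{\pi_{j,k+1}}+\Ot(d^{-1/16}).
\end{equation}

If the process is stopped, continue this martingale with $Q$ frozen at its last value before the stop. Since $M\to0$, the conditional covariance of $\zeta_ja_k$ and $\zeta_{j'}a_{k'}$ tends uniformly to $1+\theta_j$ if $(j,k)=(j',k')$, and to $0$ otherwise. Here the fourth cumulant contributes $O(|\E z_1^4-3|\max_{i\le m}\|u_i\|_\infty^2)=o(1)$. Furthermore,
\[
\sum_{n_b\le k<\tau_0d}\pi_{j,k+1}^{-2}\longrightarrow\int_0^\infty t^{-1/2}e^{-2\theta_j\sqrt{2t}}\,dt\in(0,\infty),\qquad \sum_k\pi_{j,k+1}^{-4}\longrightarrow0 .
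\]
By Doob's inequality, $\|V\|\le L/2$ throughout, with high probability. Then
\[
|M_j|=\Ot\big((dn)^{-1/4}e^{\theta_1\sqrt{2t}}\big)=\Ot(d^{-5/16}),
\]
because the exponential is $O(1)$ for $t\le1$ and at most $d^{1/8}$ for $t\le\tau_0$. Together with~\eqref{eq:early}, this shows that the process is not stopped.

By the martingale central limit theorem~\cite[Corollary 3.1]{HH}, $V(\tau_0d)$ converges in law to a matrix of independent nondegenerate Gaussian variables. So with high probability its singular values lie in $[1/L,L]$. We now replace $(Q,G)$ by $(QW,W^TGW)$, with $W$ orthogonal and chosen so that $M$ becomes lower triangular with positive diagonal. This does not change the algorithm. The diagonal entries of a triangular matrix are, in modulus, at least its smallest singular value. Applying this to $\sqrt{2dn}\,VKW$ and using~\eqref{eq:scalar}, we obtain at $t=\tau_0$
\begin{equation}\label{eq:init}
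\frac Hd=\sqrt{2\tau_0}\,I+\mathrm{negl},\qquad M_{ji}=0\ \ (i>j),\qquad M_{jj},\,|M_j|=d^{-1/2+o(1)}e^{\theta_j\sqrt{2\tau_0}} .
\end{equation}

\subsection*{Step 3: The thresholds}

For $\tau_0\le t\le\tau_m$, stop if $h<d$. Until then the remainder in~\eqref{eq:H} is $\Ot(d^{-1/2})$, and~\eqref{eq:M} gives
\[
\Delta M=(\zeta-Ma)a^TK-\tfrac d2MKaa^TK+\Ot(d^{-3/2}).
\]
There are $O(dL^2)$ steps. So by~\eqref{eq:mart}, the pair $(M,H/d)$ stays within $\Ot(d^{-1/2})$ of its initial value plus the sum of the drifts of the polynomial parts. For the rest of Step 3, let $(M(t),H(t))$ denote the linear interpolation of the latter sequence, and put $K=H^{-1}$, $\Gamma=M^T\Theta M$ and $C=I+\Gamma$. The rescaled drifts are Lipschitz functions on the set $\{\|M\|\le2,\ H\succeq I/2\}$, with constant $O(1)$. Therefore, for almost all $t$,
\begin{equation}\label{eq:ode}
\begin{aligned}
\dot M_j&=M_jR^{(j)}+\Ot(d^{-1/2}),\qquad R^{(j)}=(\theta_jI-\Gamma)K-\tfrac12KCK,\\
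\dot H&=\Gamma+\tfrac12(CK+KC)+\Ot(d^{-1/2}).
\end{aligned}
\end{equation}
The remaining argument is deterministic, and applies up to the stopping time. Write
\[
\alpha_j=M_{jj},\qquad h_j=H_{jj},\qquad \phi_j=\theta_j\alpha_j^2,\qquad v_j=h_j^2(1-\alpha_j^2).
\]
Call an interval $[\tau_0,t_*]$ \emph{regular} if the off-diagonal entries of $M$ and $H$ are negligible on it. Call row $j$ \emph{aligned} if $d^{-1/2}/\alpha_j$ is positive and negligible, and $M_{ji}/\alpha_j$ is negligible for all $i\ne j$. We first derive consequences of these properties, and then prove them by induction.

\paragraph{(i) Regular intervals.} On a regular interval,
\[
\dot h_j=\phi_j+\frac{1+\phi_j}{h_j}+\mathrm{negl},\qquad R^{(j)}=\diag_i(r_{ji})+\mathrm{negl},\qquad r_{ji}=\frac{\theta_j-\phi_i}{h_i}-\frac{1+\phi_i}{2h_i^2}.
\]
Thus $\sqrt{2t}-\mathrm{negl}\le h_j\le O(L^2)$ and $\dot h_j\ge\phi_j$. In particular,
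\begin{equation}\label{eq:int1}
\int\frac{\phi_j}{h_j}\,dt=O(\log L).
\end{equation}
Since $r_{ji}\le\theta_j/\sqrt{2t}+\mathrm{negl}$, Gronwall's inequality and~\eqref{eq:init} give
\begin{equation}\label{eq:upper}
|M_j(t)|\le d^{-1/2+o(1)}e^{\theta_j\sqrt{2t}} .
\end{equation}
So for $t\le(1-\varepsilon)t_j$, with any fixed $\varepsilon>0$, the row $M_j$ is negligible and $h_j=\sqrt{2t}+\mathrm{negl}$.

\paragraph{(ii) An aligned row.} Suppose in addition that row $j$ is aligned on $[\tau_{j-1},t_*]$, and that
\begin{equation}\label{eq:entry}
\alpha_j(\tau_{j-1})=d^{-1/2+o(1)}e^{\theta_j\sqrt{2\tau_{j-1}}}.
\end{equation}
Then $\dot\alpha_j/\alpha_j=r_{jj}+\mathrm{negl}$. For $y=\alpha_jh_j$ we have $h_j^2=y^2+v_j$, and differentiation gives
\[
\frac{\dot y}{y}=\frac{\theta_j}{h_j}+\frac{1+\phi_j}{2h_j^2}+\mathrm{negl},\qquad \dot v_j=(1+\phi_j)(2-\alpha_j^2)+\mathrm{negl}.
\]
As $v_j(\tau_{j-1})=2\tau_{j-1}+\mathrm{negl}$, the function $v_j$ stays positive and of order $L^2$. Hence $\phi_j<\theta_j$ and $r_{jj}\ge-O(1/t)$, so $\alpha_j$ can decrease by at most a constant factor. The function $y$ increases, and passes through up to three ranges.
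\begin{itemize}
\item While $y\le L^{1/2}$, we have $\alpha_j=o(1)$, $v_j=2t+o(L^2)$ and $h_j=(1+o(1))\sqrt{2t}$. So $\log y=\theta_j\sqrt{2t}-L/2+o(L)$, and this range ends at time $t_j+o(L^2)$.
\item While $L^{1/2}\le y\le L^{3/2}$, we have $\dot y/y\ge cL^{-3/2}$. This range lasts $O(L^{3/2}\log L)=o(L^2)$.
\item Once $y\ge L^{3/2}$, we have $1-\alpha_j^2=v_j/h_j^2=O(1/L)$. So $\dot h_j=\theta_j+o(1)$ and $\dot v_j=1+\theta_j+o(1)$.
\end{itemize}
Consequently, for $t_j\le t\le t_*$,
\begin{equation}\label{eq:hv}
h_j=\theta_j(t-t_j)+o(L^2),\qquad v_j=2t_j+(1+\theta_j)(t-t_j)+o(L^2).
\end{equation}
Moreover,
\begin{equation}\label{eq:int2}
\int_{\tau_{j-1}}^{t_*}(\theta_j-\phi_j)\Big|\frac1{\sqrt{2t}}-\frac1{h_j}\Big|\,dt=o(L),
\end{equation}
because the integrand is $O(1/L)$ in the middle range and $o(1/L)$ in the other two.

\medskip
We now prove by induction on $k$ that $[\tau_0,\tau_k]$ is regular, and that each row $j\le k$ satisfies~\eqref{eq:entry} and is aligned on $[\tau_{j-1},\tau_k]$. The case $k=0$ follows from~\eqref{eq:init}. Assume the statement for $k-1$.

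\paragraph{(iii) Row $k$ is aligned at $\tau_{k-1}$.} For $k=1$, this and~\eqref{eq:entry} follow from~\eqref{eq:init}. For $k>1$, put $\bar r=\theta_k/\sqrt{2t}-1/(4t)$. On $[\tau_0,\tau_{k-1}]$, part~(i) shows that $r_{ki}-\bar r$ is negligible for $i\ge k$, and at most $O(1/t)$ for $i<k$. On the second half of $[t_{k-1},\tau_{k-1}]$, part~(ii) gives $\phi_i=\theta_i+o(1)>\theta_k$ for $i<k$, so there $r_{ki}-\bar r\le-c/L$.

The row vector $f(t)=M_k(t)\exp(-\int_{\tau_0}^t\bar r)/\alpha_k(\tau_0)$ satisfies
\[
\dot f=f\big(\diag_i(r_{ki}-\bar r)+\mathrm{negl}\big)+\mathrm{negl}.
\]
Initially $f_k=1$, $f_i=0$ for $i>k$, and $|f|\le d^{o(1)}$. By Gronwall's inequality, $|f|\le d^{o(1)}$ throughout. The diagonal equation has a bounded propagator, and over the whole interval it multiplies each coordinate $i<k$ by $O(e^{-cL})$. By variation of constants, $f(\tau_{k-1})$ is the $k$th coordinate vector up to a negligible error. This proves alignment and~\eqref{eq:entry} for row $k$.

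\paragraph{(iv) Alignment persists until $\tau_k$.} Put $p_{ji}=M_{ji}/\alpha_j$ for $j\le k$, put $p_{ji}=0$ for $j>k$, and let
\[
\varrho=\max_{i\ne j}\ \max\Big\{|p_{ji}|,\ \frac{L^{1/2}|H_{ij}|}{h_i+h_j}\Big\}.
\]
Choose $c_0>0$ so small that $\varrho(\tau_{k-1})\le d^{-2c_0}$, that $\alpha_j(\tau_{k-1})\ge d^{-1/2+2c_0}$ for $j\le k$, and that $d^{-1/2}e^{\theta_j\sqrt{2\tau_k}}\le d^{-2c_0}$ for $j>k$. Consider the maximal interval $[\tau_{k-1},t_*]$, with $t_*\le\tau_k$, on which
\[
\varrho\le d^{-c_0},\qquad |M_j|\le d^{-c_0}\ \ (j>k),\qquad \alpha_j\ge\alpha_j(\tau_{k-1})/L\ \ (j\le k).
\]
Then $[\tau_0,t_*]$ is regular and the rows $j\le k$ remain aligned. By~\eqref{eq:upper} and part~(ii), the last two inequalities are strict at $t_*$. It remains to improve the first.

For $i\ne j$, up to errors $\Ot(d^{-2c_0})$,
\[
\Gamma_{ii}=\phi_i,\qquad \Gamma_{ij}=\phi_ip_{ij}+\phi_jp_{ji},\qquad K_{ii}=\frac1{h_i},\qquad K_{ij}=-\frac{H_{ij}}{h_ih_j}=O(L^{-3/2}\varrho),
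\]
and $(KCK)_{ij}=O(L^{-2}\varrho)$. To the same accuracy, \eqref{eq:ode} gives $\dot p_{ji}=R^{(j)}_{ji}+(R^{(j)}_{ii}-R^{(j)}_{jj})p_{ji}$ for $j\le k$. Substituting, we obtain
\begin{align*}
\dot p_{ji}&=(\theta_j-\phi_j)\Big(\frac1{h_i}-\frac1{h_j}\Big)p_{ji}-\frac{\phi_i}{h_i}(p_{ji}+p_{ij})+O(L^{-3/2}\varrho)+\Ot(d^{-2c_0})\qquad(j\le k),\\
\dot H_{ij}&=O\big((\phi_i+\phi_j+L^{-3/2})\varrho\big)+\Ot(d^{-2c_0}).
\end{align*}
Recall that the $h_i$ increase, that $h_i\ge\sqrt{2t}-\mathrm{negl}$, and that $\phi_j<\theta_j$. It follows that $\dot\varrho\le O(\psi)\varrho+\Ot(d^{-2c_0})$ almost everywhere, where
\[
\psi=\sum_{j\le k}(\theta_j-\phi_j)\Big|\frac1{\sqrt{2t}}-\frac1{h_j}\Big|+L^{1/2}\sum_{j\le m}\frac{\phi_j}{h_j}+L^{-3/2}.
\]
By~\eqref{eq:int1} and~\eqref{eq:int2}, $\int\psi\,dt=o(L)$. Gronwall's inequality gives $\varrho\le d^{-2c_0+o(1)}$. So $t_*=\tau_k$, which completes the induction. Since regularity gives $H\succeq(\sqrt{2t}-\mathrm{negl})I$, the process is not stopped.

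\subsection*{Step 4: Conclusion}

We return to the unscaled matrices. The bound on $e_i=1-|M_i|^2$ in part~(a) follows from~\eqref{eq:early}, Step 2 and~\eqref{eq:upper}. For $(1+\varepsilon)t_i\le t\le\tau_m$, we have $e_i=v_i/h_i^2+\mathrm{negl}$, and~\eqref{eq:hv} gives the error formula in~\eqref{eq:curve}.

At $n_c=\tau_md=2N_m$, regularity and~\eqref{eq:hv} give~\eqref{eq:near} with $k_i=N_i$, and
\[
(n_c-N_i)^2\,T_{ii}=(1+o(1))\,\frac{d}{\theta_i^2}\big[(1+\theta_i)(n_c-N_i)+2N_i\big].
\]
Lemma~\ref{lem:track}, with $\rho_j=2$, shows that
\[
(n-N_i)^2e_i(n)=(n_c-N_i)^2\,T_{ii}(n_c)+\frac{(1+\theta_i)\,d\,(n-n_c)}{\theta_i^2}+o(dn).
\]
This extends the formula to all $n\le d^\kappa$.

Finally, \eqref{eq:rate} and~\eqref{eq:b} give $\eta_i=(1+o(1))/\lambda_i(H)$ for $n\ge n_b$. For $n_b\le n\le(1-\varepsilon)N_i$, we have $\lambda_i(H)=(1+o(1))\sqrt{2dn}$ by~\eqref{eq:scalar} and part~(i) of Step 3. For $n\ge(1+\varepsilon)N_i$, Step 3 and Lemma~\ref{lem:track} give
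\[
H=\diag_j\big(\theta_j\max\{n-N_j,0\}\big)+o(n).
\]
The $i$th diagonal entry is the $i$th largest, and is separated from the others by order $n$. This gives the stated learning rate. It also shows that the $i$th eigenvector of $H$ tends to the $i$th coordinate vector. Since $M_{ii}=1-o(1)$, the $i$th estimated component is $\pm u_i+o(1)$. \qed

\end{document}
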